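# Uncertainty Bellman Equations in Markov Decision Processes with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian reinforcement learning, uncertainty about a value function is often computed by propagating local uncertainty through a Bellman equation. The known equations, and the Gaussian–Dirichlet dominance behind randomized value functions, are proved for acyclic MDPs. With cycles, the variance equation that is exact on acyclic MDPs can be too small by a factor of the horizon. We remove the acyclicity assumption. Take any finite discounted MDP and any posterior that is independent across state-action pairs. We show that the Q-function, optimal or for a fixed policy, has exactly the law of the fixed point of a quantile Bellman operator with independent uniform levels. Without independence, no equation based on the laws of Bellman backups can be exact. For Dirichlet posteriors, we also prove stochastic optimism of Gaussian reward noise, Bellman bounds on the variance and the cumulant generating function, and a two-sided variance estimate. These results hold for all counts and carry no factor that depends on the number of states.

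## 1 Introduction

An agent that learns a model from limited data needs to know how uncertain its values are. Exploration methods seek out this uncertainty, and offline methods avoid it. The *uncertainty Bellman equation* (UBE) of O'Donoghue et al. [1] bounds the posterior variance of the value by the solution of a Bellman equation whose rewards are local uncertainties. Later work sharpens the bound [2], makes it exact [3], and extends it to cumulant generating functions [4] and distributions [5]. A related argument shows that adding Gaussian noise to the rewards of the mean model is *stochastically optimistic* for the posterior [6, 7, 8].

These results assume that no state can be revisited. A transition vector is then independent of the values of its successors, and the proofs proceed by backward induction. Most MDPs of interest have cycles. Attaching a time index to each state does not help, because all copies of a state share one transition vector and are therefore dependent. To our knowledge, it has remained open which of these results survive in general MDPs.

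**Our Contributions.** We answer two questions: a) *Does the posterior law of the value function obey an exact Bellman equation when the MDP has cycles?* b) *Do the count-based UBE and stochastic optimism remain valid?*

We answer the first question positively for every posterior with independent rows (Theorem 3.1), and show that the answer is negative without independence (Proposition 3.3). We answer the second positively for Dirichlet posteriors (Theorems 3.5 and 3.6). Beyond constants, cycles cost only a bonus inversely proportional to the count, and this bonus is necessary (Section 5). Our main tool for optimism is an exact leave-one-out identity that replaces backward induction (Theorem 3.4). It also determines the posterior standard deviation up to an error of optimal order (Section 4).

### 1.1 Related Work

Mannor et al. [9] approximate the bias and variance of value estimates in general MDPs by series expansion. Theorem 4.1 gives a nonasymptotic error bound for the Bayesian form of their variance approximation.

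Lobo et al. [10] introduce the Value-at-Risk (VaR) Bellman operator, prove that it is a contraction, and use a fixed level with a union bound over states to lower bound values. We use their operator and their contraction argument. Song et al. [11] use posterior quantile backups in online learning. Benyamine et al. [12] study which risk measures of the random return admit dynamic programming. Our equation concerns the whole joint law of the Q-function.

Our proofs borrow three further devices. Clamping the value at one state-action pair is a form of the absorbing-MDP construction of Agarwal et al. [13]. Reading the distribution function of a root from the sign of a monotone equation is classical for M-estimators [14]. Finally, Enriquez and Sabot [15] use integration by parts to control first moments of walks in Dirichlet environments, with a correction of one count, and Sabot [16] uses a change of variables with spanning-tree weights in that setting. Our bound on the posterior mean is close to the estimates in [15].

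## 2 Preliminaries

Let $\mathcal X=\mathcal S\times\mathcal A$ be a finite set of state-action pairs, let $\gamma\in(0,1)$, and let $H=1/(1-\gamma)$. Each pair $x$ has its own finite set $\mathcal O_x$ of *outcomes*. An outcome $o$ specifies a reward $r_o\in[0,1]$ and a next state $s_o$, so both rewards and transitions may be uncertain. A model $P$ consists of one probability vector, or *row*, $P_x=(P_o)_{o\in\mathcal O_x}$ for each $x$.

We treat two problems together. For $q\in\mathbb R^{\mathcal X}$, let $v_q(s)=\sum_a\pi(a|s)q(s,a)$ in the *evaluation* of a stationary policy $\pi$, and let $v_q(s)=\max_aq(s,a)$ in *control*. Define
$$
w_o(q)=r_o+\gamma v_q(s_o),\qquad (\mathcal T_Pq)(x)=\sum_{o\in\mathcal O_x}P_o\,w_o(q),
$$
and let $Q_P$ be the fixed point of $\mathcal T_P$. A statement applies to both problems unless it names one.

In control, $\pi$ denotes the first deterministic policy, in a fixed order, that is optimal for $P$. In both problems, $k_o\in\mathbb R^{\mathcal X}$ is the distribution of the next pair, $k_o(s,a)=\mathbf 1\{s=s_o\}\pi(a|s)$. The stochastic matrix $K_P$ has rows $\sum_{o\in\mathcal O_x}P_ok_o^{\mathsf T}$.

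We write $\tilde P$ for a draw from the posterior and $\tilde Q=Q_{\tilde P}$. For $u\in(0,1)$, let $\mathrm{VaR}_u[Y]=\inf\{t:\Pr[Y\le t]\ge u\}$.

**Dirichlet Posteriors.** A *Dirichlet posterior* has independent rows $\tilde P_x\sim\mathrm{Dir}((\alpha_o)_{o\in\mathcal O_x})$ with arbitrary $\alpha_o>0$. Its counts are $n_x=\sum_{o\in\mathcal O_x}\alpha_o$, and its mean model is $\bar P_o=\alpha_o/n_x$. We write $\bar Q=Q_{\bar P}$ and $\bar K=K_{\bar P}$. For $\xi\in\mathbb R^{\mathcal X}$, let $\bar Q[\xi]$ solve $q=\xi+\mathcal T_{\bar P}q$. This is the Q-function of the mean model with rewards perturbed by $\xi$.

Our bounds use two constants $0<B\le R$:

- $R$ bounds the discounted return of every possible trajectory.
- $B$ bounds $|w_o(Q_P)-w_{o'}(Q_P)|$ for all $P$, all $x$, and all $o,o'\in\mathcal O_x$.

One may always take $B=R=H$.

**Uncertainty Bellman Equations.** Consider an acyclic MDP with independent rows, one action, and known state rewards. Luis et al. [3] show that the variance $U(s)$ of the value $\tilde V(s)$ solves
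$$
U=\gamma^2\nu+\gamma^2\bar KU,\qquad \nu(s)=\operatorname{Var}_{s'\sim\bar P_s}\big[\mathbb E\tilde V(s')\big]-\mathbb E\operatorname{Var}_{s'\sim\tilde P_s}\big[\tilde V(s')\big]. \tag{1}
$$
The following example shows what happens to (1) on a cycle.

**Example 2.1.** State $s_0$ moves to $s_1$ with uncertain probability $\tilde p$ and to $s_2$ otherwise. Both states return to $s_0$, and the only reward is $1$ at $s_1$. Then $\tilde V(s_0)=\gamma\tilde p/(1-\gamma^2)$, which has variance $\gamma^2\operatorname{Var}[\tilde p]/(1-\gamma^2)^2$. Since $\tilde V(s_1)-\tilde V(s_2)=1$, we have $\nu(s_0)=\operatorname{Var}[\tilde p]$ and $\nu(s_1)=\nu(s_2)=0$. Equation (1) gives $U(s_0)=\gamma^2\operatorname{Var}[\tilde p]/(1-\gamma^4)$. This is too small by the factor $(1+\gamma^2)/(1-\gamma^2)$, however much data is available.

## 3 Random-Level Framework

For levels $u\in(0,1)^{\mathcal X}$, define
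$$
(\mathcal T^uq)(x)=\mathrm{VaR}_{u_x}\big[(\mathcal T_{\tilde P}q)(x)\big]. \tag{2}
$$
This is the operator of [10], written for Q-functions and with a separate level at each pair. Quantiles are monotone and commute with adding constants, so $\mathcal T^u$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. Let $Q^u$ be its fixed point.

**Theorem 3.1 (Exactness).** *Suppose that the rows of $\tilde P$ are independent. If the levels $\tilde u_x$ are independent and uniform on $(0,1)$, then the random vectors $\tilde Q$ and $Q^{\tilde u}$ have the same law.*

Each quantile in (2) is computed with $q$ held fixed, as if the row were independent of the values it multiplies. Theorem 3.1 shows that solving the resulting equation still reproduces the exact joint posterior law, including that of the optimal Q-function.

**Corollary 3.2 (Independent Deviations).** *Suppose that the rows are independent. Let $c_x:\mathbb R^{\mathcal X}\to\mathbb R$ be Borel functions such that $\Pr[(\mathcal T_{\tilde P}q)(x)>c_x(q)]\le\delta_x$ for every deterministic $q$. Then, for every $J\subseteq\mathcal X$,*
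$$
\Pr\big[(\mathcal T_{\tilde P}\tilde Q)(x)>c_x(\tilde Q)\text{ for all }x\in J\big]\le\prod_{x\in J}\delta_x .
$$

Corollary 3.2 shows that any tail bound for a fixed value function holds unchanged at the random fixed point. It applies equally to an empirical model drawn from a generative model, where it needs no covering argument of the kind used in [13].

**Proposition 3.3 (Necessity of Independence).** *There are two posteriors on a three-state MDP under which the vector $\mathcal T_{\tilde P}q$ has the same joint law for every deterministic $q$, but $\mathbb E\tilde Q$ differs.*

Thus no equation built from the laws of Bellman backups is exact for all correlated posteriors.

### 3.1 Guarantees for Dirichlet Posteriors

From here on, the posterior is Dirichlet. Define the temporal differences and the residual of the mean model by
$$
d_o=w_o(\tilde Q)-\tilde Q(x)\quad(o\in\mathcal O_x),\qquad \varepsilon_x=-\sum_{o\in\mathcal O_x}\bar P_od_o .
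$$
Then $\sum_{o\in\mathcal O_x}\tilde P_od_o=0$, $|d_o|\le B$, $|\varepsilon_x|\le B$, and $\tilde Q=\bar Q[\varepsilon]$.

In an acyclic MDP, the residuals are martingale differences in reverse topological order. With cycles, they need not even have mean zero. We correct them by deleting one count from each row.

For $\omega\in\prod_x\mathcal O_x$, let $K_\omega$ have rows $k_{\omega_x}^{\mathsf T}$. Given $\tilde P=P$, draw $\omega$ with probability
$$
\frac{\det(I-\gamma K_\omega)}{\det(I-\gamma K_P)}\prod_xP_{\omega_x}. \tag{3}
$$
For a stochastic matrix $K$, the function $t\mapsto\det(I-tK)$ has no zero on $[0,\gamma]$, so these weights are positive. They sum to one because the determinant is linear in each row. Set
$$
\alpha'_o=\alpha_o-\mathbf 1\{o=\omega_x\},\qquad M_x=-\sum_{o\in\mathcal O_x}\alpha'_od_o=n_x\varepsilon_x+d_{\omega_x}.
$$
The numbers $\alpha'_o$ may be negative.

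**Theorem 3.4 (Leave-One-Out Identity).** *For every $\tau\in\mathbb C^{\mathcal X}$ with $|\operatorname{Re}\tau_x|<1/H$ for all $x$, and with principal powers,*
$$
\mathbb E\prod_x\prod_{o\in\mathcal O_x}(1+\tau_xd_o)^{\alpha'_o}=1. \tag{4}
$$
*In particular, $\mathbb EM_x=0$, $\mathbb E[M_xM_y]=0$ for $x\ne y$, and $\mathbb EM_x^2=\mathbb E\sum_{o\in\mathcal O_x}\alpha'_od_o^2$.*

Equation (4) would be immediate if the $\alpha'_o$ counted fresh samples from $\tilde P$. The theorem shows that the posterior counts satisfy the same identity after one deletion per row. It allows us to trade model uncertainty for independent reward noise.

**Theorem 3.5 (Stochastic Optimism).** *Let $\tilde\xi$ have independent coordinates of one of the following two types:*

1. *$\tilde\xi_x=\frac B{n_x}(1+Y_x-Y'_x)$, where $Y_x,Y'_x$ are independent $\mathrm{Gamma}(n_x,1)$ variables;*
2. *$\tilde\xi_x\sim\mathcal N(2B/n_x,\ 36B^2/n_x)$.*

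*Then, for every nondecreasing convex $\Phi:\mathbb R^{\mathcal X}\to\mathbb R$,*
$$
\mathbb E\,\Phi(\tilde Q)\le\mathbb E\,\Phi(\bar Q[\tilde\xi]).
$$

Theorem 3.5 extends the dominance of [6, 7] to arbitrary discounted MDPs. The noise has the same order as in the acyclic case, and it needs no inflation by $\sqrt{|\mathcal S|}$ or $\sqrt{\log|\mathcal S|}$. Only its positive mean is new.

**Theorem 3.6 (Moment Equations).**

1. *In evaluation, $\operatorname{Var}[\tilde Q(x)]\le U(x)$ for all $x$, where $U$ solves*
$$
U(x)=\frac{2R^2}{n_x}+\gamma^2(\bar KU)(x).
$$
2. *In control, $\frac1\lambda\log\mathbb Ee^{\lambda\tilde Q(x)}\le C(x)$ for all $x$ and $\lambda>0$, where $C$ solves*
$$
C(x)=\frac{B+\lambda R^2/2}{n_x}+\sum_{o\in\mathcal O_x}\bar P_o\Big(r_o+\frac\gamma\lambda\log\sum_ae^{\lambda C(s_o,a)}\Big).
$$

Theorem 3.6 shows that the count-based UBE [1] and the K-learning equation [4] both keep their form. Both propagate uncertainty through the mean model.

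### 3.2 Dynamic Programming Algorithm

Theorem 3.1 yields the following sampler.

> **Random-Level Value Iteration.** Draw independent uniform levels $(\tilde u_x)$ once. Set $q_0=0$ and $q_{j+1}=\mathcal T^{\tilde u}q_j$. Return $q_j$.

By contraction, $q_j$ is within $\gamma^jH$ of an exact posterior sample in $\|\cdot\|_\infty$. Each iteration evaluates $|\mathcal X|$ one-dimensional quantiles. The randomness is one scalar per pair, regardless of the number of outcomes.

## 4 Comparison with the Delta Method

The bound in Theorem 3.6 uses only the range of the returns. We now give an estimate that adapts to the instance. In evaluation, fix a pair $x_0$, let $g_x=(I-\gamma\bar K)^{-1}(x_0,x)$, and define
$$
\sigma^2=\sum_x\frac{g_x^2}{n_x}\operatorname{Var}_{o\sim\bar P_x}\big[w_o(\bar Q)\big],\qquad \beta=\sum_x\frac{g_x}{n_x}.
$$
Here $\sigma^2$ is the first-order variance approximation [9], and $\beta$ is the value of the reward $1/n_x$ in the mean model.

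**Theorem 4.1 (Two-Sided Estimate).** *In evaluation, for every Dirichlet posterior,*
$$
\big|\mathbb E\tilde Q(x_0)-\bar Q(x_0)\big|\le B\beta,\qquad \Big|\sqrt{\operatorname{Var}[\tilde Q(x_0)]}-\sigma\Big|\le5R\beta .
$$

If all counts are multiplied by $m$, then $\sigma$ scales as $m^{-1/2}$ and the error as $m^{-1}$. The estimate is therefore asymptotically exact, unlike (1) in Example 2.1. No minimum count is required, and a poorly explored pair enters the error only in proportion to its occupancy in the mean model.

## 5 Examples

We now show that the orders in our bounds cannot be improved in general. Both examples have one action and a zero-reward absorbing state. That state has a single outcome, so its count may be sent to infinity.

*Self-loop.* State $x_0$ returns to itself with reward $1$ with probability $\tilde p\sim\mathrm{Beta}(\gamma n,(1-\gamma)n)$, and is otherwise absorbed with reward $0$. Here $\tilde Q(x_0)=\tilde p/(1-\gamma\tilde p)$, $B=R=H$, and $\beta=1/(n(1-\gamma^2))$. A Taylor expansion at $p=\gamma$ gives, as $n\to\infty$,
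$$
\frac{\mathbb E\tilde Q(x_0)-\bar Q(x_0)}{B\beta}\to\frac{\gamma^2}{(1+\gamma)^2},\qquad \frac{\operatorname{Var}[\tilde Q(x_0)]}{U(x_0)}\to\frac{\gamma(1+\gamma+\gamma^2)}{2(1+\gamma)^4}.
$$
These limits approach $1/4$ and $3/32$ as $\gamma\to1$, so the bias bound and the UBE are tight up to constants. Taking $\Phi(q)=q(x_0)$ also shows that any stochastically optimistic noise at $x_0$ must have mean of order at least $B/n$. No centered noise suffices, whatever its variance.

*Wide tree.* State $x_0$ moves without reward to one of $m$ states, with all parameters equal to $n/m$. Each of these pays $0$ or $1$, with parameters $(n/2,n/2)$, and is absorbed. Here $R=1$, $\beta=(1+\gamma)/n$, and
$$
\sigma^2=\frac{\gamma^2}{4mn},\qquad \operatorname{Var}[\tilde Q(x_0)]=\frac{\gamma^2(1+n/m)}{4(n+1)^2}.
$$
As $m\to\infty$, the error of $\sigma$ tends to $\gamma/(2(n+1))$. This is of order $R\beta$ for $n\ge1$ and $\gamma\ge1/2$.

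## 6 Conclusion and Future Work

Our results are limited to posteriors with independent rows. Proposition 3.3 shows that this cannot simply be dropped from the exact equation, although useful bounds may exist under structured correlations. The results of Sections 3.1 and 4 also use the Dirichlet form, and we have not optimized their constants. Extensions to average-reward MDPs and to function approximation are left open.

Within this setting, acyclicity is unnecessary. The posterior law of the Q-function obeys an exact Bellman equation, and the standard moment bounds and stochastic optimism hold in every finite discounted MDP.

## A Additional theoretical results

**Lemma A.1 (Marginal Equivalence).** *Let $(F_x)_{x\in\mathcal X}$ be independent random maps $\mathbb R^{\mathcal X}\to\mathbb R$, each $\gamma$-Lipschitz in $\|\cdot\|_\infty$, and let $(F'_x)$ be another such family. If $F_x(q)$ and $F'_x(q)$ have the same law for every $x$ and every deterministic $q$, then the fixed points of $F$ and $F'$ have the same law.*

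*Proof.* The fixed points are limits of iterates and hence measurable. Take the two families independent of each other and replace one coordinate map at a time. It suffices to treat two systems that differ only at $x$.

Condition on the common maps $(F_y)_{y\ne x}$. For $t\in\mathbb R$, let $z(t)$ be the unique vector with $z_x=t$ and $z_y=F_y(z)$ for all $y\ne x$. We have
$$
\|z(t)-z(t')\|_\infty\le\max\{|t-t'|,\ \gamma\|z(t)-z(t')\|_\infty\},
$$
so $z$ is $1$-Lipschitz. Hence $t\mapsto t-F_x(z(t))$ is continuous and increases at rate at least $1-\gamma$. It has a unique zero $t^*$, and the fixed point of the system is $z(t^*)$. Moreover,
$$
t^*\le t\iff F_x(z(t))\le t .
$$
Under the conditioning, $z(t)$ is deterministic and $F_x$ keeps its law. The right-hand event therefore has the same probability for $F_x$ and $F'_x$. So $t^*$, and with it $z(t^*)$, has the same conditional law in both systems. ∎

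For the remaining lemmas, we drop tildes and write $P_o=\Gamma_o/N_x$. Here the $\Gamma_o\sim\mathrm{Gamma}(\alpha_o,1)$ are independent and $N_x=\sum_{o\in\mathcal O_x}\Gamma_o$. The totals $N_x$ have mean $n_x$ and are independent of $P$. We regard $Q$ and $d$ as functions of $\Gamma$ on the open positive orthant $\Omega$, and write $\partial_o=\partial/\partial\Gamma_o$. Let $G=(I-\gamma K_P)^{-1}$, and let $a_o=e_x-\gamma k_o$ for $o\in\mathcal O_x$. Row $x$ of $I-\gamma K_P$ is then $\sum_{o\in\mathcal O_x}P_oa_o^{\mathsf T}$.

**Lemma A.2 (Derivatives and Determinants).**

1. *$Q$ and $d$ are locally Lipschitz on $\Omega$. Almost everywhere, for $o\in\mathcal O_x$ and every $o'$,*
$$
\partial_oQ=\frac{d_o}{N_x}Ge_x,\qquad \partial_od_{o'}=-a_{o'}^{\mathsf T}\partial_oQ .
$$
2. *For any numbers $c_o$, the matrix with rows $\sum_{o\in\mathcal O_x}P_oc_oa_o^{\mathsf T}$ has determinant $\det(I-\gamma K_P)\,\mathbb E[\prod_xc_{\omega_x}\mid P]$.*
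3. *$\Pr[\omega_x=o\mid P]=P_o\,a_o^{\mathsf T}Ge_x$.*

*Proof.* The values of a fixed policy are rational functions of $\Gamma$ without poles in $\Omega$. Optimal values are maxima of finitely many such functions. This proves the Lipschitz claim.

In control, consider the differences $V^\pi(s)-V^{\pi'}(s)$ between state values of deterministic policies, and remove the zero sets of those that are not identically zero. What remains is open and has full measure, and on it the selected optimal policy is locally constant. Thus, in both problems, $d_o=r_o-a_o^{\mathsf T}Q$ with locally constant $a_o$ almost everywhere. Differentiating the equations $\sum_{o'\in\mathcal O_y}\Gamma_{o'}d_{o'}=0$ for $y\in\mathcal X$ gives
$$
\operatorname{diag}(N)(I-\gamma K_P)\,\partial_oQ=d_oe_x,
$$
which proves part 1.

Part 2 follows from (3) and the linearity of the determinant in each row.

For part 3, apply part 2 with $c$ equal to the indicator of $o$ on $\mathcal O_x$ and to $1$ elsewhere. By Cramer's rule, replacing row $x$ of $G^{-1}$ with $b^{\mathsf T}$ multiplies the determinant by $b^{\mathsf T}Ge_x$. ∎

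**Lemma A.3 (Integration by Parts).** *Let $\kappa_x=G(x,x)\sum_{o\in\mathcal O_x}P_od_o^2$. Then $0\le\kappa_x\le R^2/2$, and for every continuously differentiable $\phi$,*
$$
n_x\,\mathbb E\big[\varepsilon_x\,\phi(Q(x))\big]=\mathbb E\big[\kappa_x\,\phi'(Q(x))-d_{\omega_x}\phi(Q(x))\big].
$$

*Proof.* Let $f$ be a bounded, locally Lipschitz function of $P$ such that $\Gamma_o\partial_of$ is bounded. Integrate by parts in $\Gamma_o$. The boundary terms vanish because $\Gamma_o^{\alpha_o}e^{-\Gamma_o}$ tends to zero at both ends. Using the independence of $N_x$ and $P$, we get
$$
\mathbb E[\Gamma_o\partial_of]=\mathbb E[(\Gamma_o-\alpha_o)f]=n_x\,\mathbb E[(P_o-\bar P_o)f].
$$
Take $f=d_o\phi(Q(x))$. By Lemma A.2,
$$
\Gamma_o\partial_of=P_od_o^2\,G(x,x)\,\phi'(Q(x))-\Pr[\omega_x=o\mid P]\,d_o\,\phi(Q(x)).
$$
Summing over $o\in\mathcal O_x$ proves the identity, since $\varepsilon_x=\sum_{o\in\mathcal O_x}(P_o-\bar P_o)d_o$.

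To bound $\kappa_x$, fix $P$ and run $\pi$ from $x$. Let $T\in\{1,2,\dots,\infty\}$ be the first return time to $x$. The discounted return lies in $[0,R]$, so its variance is at most $R^2/4$. Revealing the outcome $o_t$ at time $t$ changes its conditional expectation by $\gamma^td_{o_t}$. Martingale increments are orthogonal, so keeping only those at visits to $x$ gives
$$
\frac{\sum_{o\in\mathcal O_x}P_od_o^2}{1-\mathbb E\gamma^{2T}}\le\frac{R^2}4 .
$$
The bound follows from $G(x,x)=1/(1-\mathbb E\gamma^T)$ and $1-\gamma^{2T}\le2(1-\gamma^T)$. ∎

## B Proofs

### B.1 Proof of Theorem 3.1 and Corollary 3.2

Let $F_x(q)=(\mathcal T_{\tilde P}q)(x)$ and $F'_x(q)=\mathrm{VaR}_{\tilde u_x}[F_x(q)]$. Each family consists of independent $\gamma$-Lipschitz maps. By the inverse transform, $F_x(q)$ and $F'_x(q)$ have the same law for each fixed $q$. Lemma A.1 proves the theorem.

The event in the corollary is $\{\tilde Q(x)>c_x(\tilde Q)\text{ for all }x\in J\}$. It depends only on $\tilde Q$, so we may replace $\tilde Q$ with $Q^{\tilde u}$. If $u_x\le1-\delta_x$, then $(\mathcal T^uq)(x)\le c_x(q)$ for every $q$, including $q=Q^u$. The event therefore requires $\tilde u_x>1-\delta_x$ for all $x\in J$. ∎

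### B.2 Proof of Proposition 3.3

Take states $0,1,2$ and one action. State $0$ is absorbing with reward $0$. Each state $i\in\{1,2\}$ pays $1$, moves to $j\in\{1,2\}$ with probability $\frac13+\theta W_{ij}$, and otherwise moves to $0$. Here $0<\theta\le1/5$. The $2\times2$ matrix $W$ is a uniformly random rotation under the first posterior and a uniformly random reflection under the second.

The random part of $\mathcal T_{\tilde P}q$ is $\gamma\theta Wz$, where $z=(q_1-q_0,\,q_2-q_0)$. Under both posteriors, $Wz$ is uniform on the circle of radius $\|z\|_2$. So the backups have the same joint law.

Restrict to states $1,2$ and let $L=(I-\frac\gamma3\mathbf 1\mathbf 1^{\mathsf T})^{-1}$, so that $\bar Q=L\mathbf 1\ne0$. Since $\mathbb EW=0$, the Neumann series gives
$$
\mathbb E\tilde Q=\bar Q+\gamma^2\theta^2L\,\mathbb E[WLW]\,\bar Q+O(\theta^3).
$$
Write $L=cI+L_0$ with $L_0$ symmetric and traceless. For rotations, $\mathbb EW^2=0$ and $WL_0W=L_0$. For reflections, $W^2=I$ and $\mathbb E[WL_0W]=0$. The two values of $\mathbb E[WLW]$ therefore differ by $cI-L_0=\det(L)L^{-1}$. The two means differ by $\gamma^2\theta^2\det(L)\bar Q+O(\theta^3)$, which is nonzero for small $\theta$. ∎

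### B.3 Proof of Theorem 3.4

First let $\tau$ be real with $|\tau_x|<1/H$. For $o\in\mathcal O_x$, set $\ell_o=1+\tau_xd_o>0$, and define the locally Lipschitz map
$$
\Psi:\Omega\to\Omega,\qquad \Psi(\Gamma)_o=\Gamma_o\ell_o .
$$

*The map $\Psi$ is a bijection.* Fix $\Gamma'\in\Omega$. The function $h_x(z)=z/(1+\tau_xz)$ is strictly increasing on $[-H,H]$ and vanishes at zero. For $q\in[0,H]^{\mathcal X}$, let $(\mathcal Hq)(x)$ be the unique $t\in[0,H]$ with
$$
\sum_{o\in\mathcal O_x}\Gamma'_o\,h_x(w_o(q)-t)=0 .
$$
If every $w_o$ changes by at most $c$, then the root changes by at most $c$. Otherwise all terms of the sum would move strictly in the same direction. Hence $\mathcal H$ is a $\gamma$-contraction of $[0,H]^{\mathcal X}$ and has a unique fixed point $q^*$.

If $\Psi(\Gamma)=\Gamma'$, then $\sum_{o\in\mathcal O_x}\Gamma'_oh_x(d_o)=\sum_{o\in\mathcal O_x}\Gamma_od_o=0$ for every $x$. So $Q(\Gamma)=q^*$, and
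$$
\Gamma_o=\frac{\Gamma'_o}{1+\tau_x(w_o(q^*)-q^*(x))}.
$$
Conversely, if $\Gamma$ is defined by this formula, then $q^*$ solves the Bellman equation of $\Gamma$, and so $\Psi(\Gamma)=\Gamma'$.

*The Jacobian.* Let $A=\operatorname{diag}(N)(I-\gamma K_P)$. Let $D$ have columns $d_oe_x$, and let $E$ have rows $\tau_x\Gamma_o\ell_o^{-1}a_o^{\mathsf T}$, where $o\in\mathcal O_x$. By Lemma A.2, almost everywhere,
$$
\nabla\Psi=\operatorname{diag}(\ell)\,(I-EA^{-1}D).
$$
Row $x$ of $A-DE$ equals
$$
\sum_{o\in\mathcal O_x}\Gamma_o\Big(1-\frac{\tau_xd_o}{\ell_o}\Big)a_o^{\mathsf T}=N_x\sum_{o\in\mathcal O_x}P_o\ell_o^{-1}a_o^{\mathsf T}.
$$
Therefore
$$
\det\nabla\Psi\overset{(a)}=\Big(\prod_o\ell_o\Big)\frac{\det(A-DE)}{\det A}\overset{(b)}=\Big(\prod_o\ell_o\Big)\,\mathbb E\Big[\prod_x\ell_{\omega_x}^{-1}\Bigm|P\Big]>0 .
$$
Step $(a)$ uses $\det(I-EA^{-1}D)=\det(I-A^{-1}DE)$, and step $(b)$ uses part 2 of Lemma A.2.

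*The change of variables.* Let $\rho(\Gamma)\propto\prod_o\Gamma_o^{\alpha_o-1}e^{-\Gamma_o}$ be the density of $\Gamma$. The map $\Psi$ preserves each total $N_x$, because $\sum_{o\in\mathcal O_x}\Gamma_od_o=0$. Hence $\rho(\Psi(\Gamma))=\rho(\Gamma)\prod_o\ell_o^{\alpha_o-1}$. For a locally Lipschitz bijection of $\Omega$, the area formula [17, Section 3.3] gives
$$
\int_\Omega\rho(\Psi(\Gamma))\,|\det\nabla\Psi(\Gamma)|\,d\Gamma=\int_\Omega\rho=1 .
$$
Substituting the two expressions above yields (4) for real $\tau$.

On compact subsets of the region $|\operatorname{Re}\tau_x|<1/H$, the numbers $1+\tau_xd_o$ are uniformly bounded and have real parts bounded away from zero. The left side of (4) is therefore holomorphic in this region. It equals $1$ on a real cube, and hence throughout the region. Taking first and second derivatives at $\tau=0$ gives the three moment identities. ∎

### B.4 Proof of Theorem 3.5

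*A coupling.* For $0\le z\le B$ and $\alpha>0$, the Lévy–Khintchine formula for the gamma law gives
$$
\Big(\frac{1-itz}{1-itB}\Big)^\alpha=\exp\int_0^\infty(e^{ity}-1)\,\alpha\,\frac{e^{-y/B}-e^{-y/z}}{y}\,dy,
$$
where $e^{-y/0}=0$. The Lévy density is nonnegative, so this is a characteristic function. Multiply it by the characteristic function $(1+itB)^{-\alpha}$, and use reflection for $z<0$. We conclude that $(1-itz)^\alpha(1+B^2t^2)^{-\alpha}$ is a characteristic function whenever $|z|\le B$. So is $(1-itz)^{-1}$, which belongs to $z$ times a standard exponential variable.

Given $(P,\omega)$, we may therefore draw independent variables $\eta_x$ with characteristic functions
$$
(1+B^2t^2)^{-n_x}\prod_{o\in\mathcal O_x}(1-itd_o)^{\alpha'_o}.
$$
Differentiating the logarithm at zero gives
$$
\mathbb E[\eta_x\mid P,\omega]=M_x,\qquad \operatorname{Var}[\eta_x\mid P,\omega]=2n_xB^2-\sum_{o\in\mathcal O_x}\alpha'_od_o^2\le(2n_x+1)B^2. \tag{5}
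$$
By (4) with $\tau=-it$, the unconditional characteristic function of the vector $\eta$ is $\prod_x(1+B^2t_x^2)^{-n_x}$. Thus the $\eta_x$ are *unconditionally independent*, and $\eta_x$ has the law of $B(Y_x-Y'_x)$.

*Gamma noise.* Each coordinate of $\bar Q[\xi]$ is a maximum of affine functions of $\xi$ with nonnegative coefficients. Hence $f(\xi)=\Phi(\bar Q[\xi])$ is nondecreasing and convex, and $\Phi(\tilde Q)=f(\varepsilon)$. Let $\xi_x=(B+\eta_x)/n_x$. Since $n_x\varepsilon_x=M_x-d_{\omega_x}\le M_x+B$, equation (5) gives $\varepsilon\le\mathbb E[\xi\mid P,\omega]$. Monotonicity and Jensen's inequality give $\mathbb Ef(\varepsilon)\le\mathbb Ef(\xi)$, which proves the first claim.

*Gaussian noise.* Measure $\eta$, $M$, $\varepsilon$ and $d$ in units of $B$. If $n_x>2$, let $\hat\eta_x$ be $\eta_x$ clipped to $[-2n_x,2n_x]$. Otherwise let $\hat\eta_x=0$. These variables are independent and symmetric. We claim that
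$$
n_x\varepsilon_x\le2+\mathbb E[\hat\eta_x\mid P,\omega]. \tag{6}
$$
Write $n=n_x$. For $n\le2$, the claim follows from $\varepsilon_x\le1$. For $n>2$, note that $\varepsilon_x+d_{\omega_x}=\sum_{o\in\mathcal O_x}\bar P_o(d_{\omega_x}-d_o)\le1$. Hence $M_x=(n-1)\varepsilon_x+(\varepsilon_x+d_{\omega_x})\le n$, and
$$
\eta_x-\hat\eta_x\le(\eta_x-2n)_+\le(\eta_x-M_x-n)_+\le\frac{(\eta_x-M_x)^2}{4n}.
$$
By (5), the right side has conditional mean at most $(2n+1)/(4n)\le1$. Together with $n\varepsilon_x\le M_x+1$, this proves (6).

Next we show that $\hat\eta_x$ is dominated in convex order by $6\sqrt n\,Z$, where $Z$ is standard normal. Both variables are symmetric, so it suffices to compare $\mathbb E(\,\cdot-t)_+$ for $t\ge0$. Only $n>2$ and $t\le2n$ need an argument. Take $\lambda=\max\{1/(2\sqrt n),\,t/(4n)\}\le1/2$. Then
$$
\mathbb E(\hat\eta_x-t)_+\overset{(a)}\le\frac{e^{-1-\lambda t}}\lambda(1-\lambda^2)^{-n}\overset{(b)}\le2\sqrt n\,e^{-1-\lambda t+4n\lambda^2/3}\overset{(c)}\le2e^{-2/3}\sqrt n\,e^{-t^2/(6n)} .
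$$
Step $(a)$ uses $(\hat\eta_x-t)_+\le(\eta_x-t)_+$ and $y_+\le e^{\lambda y-1}/\lambda$. Step $(b)$ uses $-\log(1-\lambda^2)\le4\lambda^2/3$. For step $(c)$, the quantity $-\lambda t+4n\lambda^2/3$ equals $-t^2/(6n)$ when $t\ge2\sqrt n$, and is at most $1/3-t^2/(4n)$ otherwise.

On the other side, $(z+y)^2/2\le z^2+y^2$ gives
$$
\mathbb E(Z-z)_+=\frac1{\sqrt{2\pi}}\int_0^\infty ye^{-(z+y)^2/2}\,dy\ge\frac{e^{-z^2}}{2\sqrt{2\pi}} .
$$
So $\mathbb E(6\sqrt nZ-t)_+\ge\frac3{\sqrt{2\pi}}\sqrt n\,e^{-t^2/(36n)}$. Since $2e^{-2/3}<1.1<3/\sqrt{2\pi}$, the convex order follows.

Finally, return to the original units. By (6) and Jensen's inequality, $\mathbb Ef(\varepsilon)\le\mathbb Ef\big(((2B+\hat\eta_x)/n_x)_x\big)$. Replace the independent variables $\hat\eta_x$ one at a time by independent Gaussians $6B\sqrt{n_x}Z_x$. No replacement decreases the expectation, which proves the second claim. ∎

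### B.5 Proof of Theorem 3.6

We use $Q(x)-\varepsilon_x=(\mathcal T_{\bar P}Q)(x)$ in both parts.

*Part 1.* Apply Lemma A.3 with $\phi(t)=t-\mathbb EQ(x)$. Since $Q(x)\in[0,R]$, we have $\mathbb E|\phi(Q(x))|\le R/2$. Thus $n_x\operatorname{Cov}[\varepsilon_x,Q(x)]\le R^2/2+BR/2\le R^2$, and
$$
\begin{aligned}
\operatorname{Var}[Q(x)]&\le\operatorname{Var}[Q(x)-\varepsilon_x]+2\operatorname{Cov}[\varepsilon_x,Q(x)]\\
&\le\gamma^2\operatorname{Var}[(\bar KQ)(x)]+\frac{2R^2}{n_x}\\
&\le\gamma^2\sum_y\bar K(x,y)\operatorname{Var}[Q(y)]+\frac{2R^2}{n_x}.
\end{aligned}
$$
The last step is Jensen's inequality. Multiplying by the nonnegative matrix $(I-\gamma^2\bar K)^{-1}$ proves the claim.

*Part 2.* Let $c(x)=\frac1\lambda\log\mathbb Ee^{\lambda Q(x)}$, and let $\mathbb E'$ denote expectation under the law with density proportional to $e^{\lambda Q(x)}$. Lemma A.3 with $\phi(t)=e^{\lambda t}$ gives $\mathbb E'\varepsilon_x\le b_x$, where $b_x=(B+\lambda R^2/2)/n_x$. Then
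$$
\begin{aligned}
c(x)&\overset{(a)}\le b_x+\frac1\lambda\log\mathbb Ee^{\lambda(Q(x)-\varepsilon_x)}\\
&\overset{(b)}\le b_x+\sum_{o\in\mathcal O_x}\bar P_o\Big(r_o+\frac1\lambda\log\mathbb Ee^{\lambda\gamma v_Q(s_o)}\Big)\\
&\overset{(c)}\le b_x+\sum_{o\in\mathcal O_x}\bar P_o\Big(r_o+\frac\gamma\lambda\log\sum_ae^{\lambda c(s_o,a)}\Big).
\end{aligned}
$$
Step $(a)$ uses $\mathbb E'e^{-\lambda\varepsilon_x}\ge e^{-\lambda b_x}$. Step $(b)$ is Hölder's inequality. Step $(c)$ uses the concavity of $y\mapsto y^\gamma$ and bounds a maximum by a sum. The last line is a monotone $\gamma$-contraction applied to $c$, and its fixed point is $C$. Iterating gives $c\le C$. ∎

### B.6 Proof of Theorem 4.1

Let $\Delta=Q-\bar Q$. Then $\Delta=\varepsilon+\gamma\bar K\Delta$, so
$$
\Delta(x_0)=\sum_xg_x\varepsilon_x=\sum_x\frac{g_x}{n_x}M_x-\sum_x\frac{g_x}{n_x}d_{\omega_x}.
$$
The last sum is at most $B\beta$ in absolute value. By Theorem 3.4, the sum before it has mean zero and variance $\sigma_1^2=\sum_x(g_x/n_x)^2\,\mathbb EM_x^2$. This proves the bound on the mean, and it gives
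$$
\big|\sqrt{\operatorname{Var}[Q(x_0)]}-\sigma_1\big|\le B\beta. \tag{7}
$$

For a random function $f$ of the outcome, define the seminorm
$$
\|f\|^2=\sum_x\frac{g_x^2}{n_x}\,\mathbb E\operatorname{Var}_{o\sim\bar P_x}[f_o].
$$
Then $\sigma=\|w(\bar Q)\|$. Let $\sigma_2=\|w(Q)\|$. By Theorem 3.4,
$$
\mathbb EM_x^2=\mathbb E\big[n_x\operatorname{Var}_{o\sim\bar P_x}[w_o(Q)]+n_x\varepsilon_x^2-d_{\omega_x}^2\big].
$$
The same theorem gives $\mathbb EM_x^2\le n_xB^2$. Since $n_x\varepsilon_x=M_x-d_{\omega_x}$ and $|\varepsilon_x|\le B$, we get
$$
n_x\mathbb E\varepsilon_x^2\le B^2\min\{n_x,\ (1+n_x^{-1/2})^2\}\le3B^2 .
$$
Hence $|\sigma_1^2-\sigma_2^2|\le3B^2\sum_x(g_x/n_x)^2\le3B^2\beta^2$, and so
$$
|\sigma_1-\sigma_2|\le\sqrt3\,B\beta. \tag{8}
$$

It remains to bound $|\sigma_2-\sigma|\le\|f\|$, where $f_o=w_o(Q)-w_o(\bar Q)=\gamma k_o^{\mathsf T}\Delta$. Under $\bar P_x$, the function $f$ has mean $\Delta(x)-\varepsilon_x$. By Jensen's inequality, its second moment is at most $\gamma(\bar K\Delta^2)(x)$, where the square is taken coordinatewise. Thus
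$$
\operatorname{Var}_{o\sim\bar P_x}[f_o]\le\gamma(\bar K\Delta^2)(x)-\Delta(x)^2+2\varepsilon_x\Delta(x).
$$
After multiplying by $g_x$ and summing over $x$, the first two terms on the right add up to $-\Delta(x_0)^2\le0$. Lemma A.3 with $\phi(t)=t-\bar Q(x)$ gives $2\,\mathbb E[\varepsilon_x\Delta(x)]\le(R^2+2BR)/n_x\le3R^2/n_x$. Since $g_x/n_x\le\beta$ for every $x$,
$$
\|f\|^2\le\beta\sum_xg_x\frac{3R^2}{n_x}=3R^2\beta^2. \tag{9}
$$
Combining (7), (8) and (9), the total error is at most $(1+2\sqrt3)R\beta\le5R\beta$. ∎
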